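# An Algorithm for Continuous Chebyshev Approximation from Haar Spaces with a Rate Independent of the Dimension and of the Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a descent algorithm for best uniform approximation of a bounded function, on a compact subset of an interval, from an $n$-dimensional Haar space on that interval. An iteration examines the extrema of the current error curve and solves one finite linear program. From a discrete starting approximation, $\lceil\log_2(8/\varepsilon)\rceil$ iterations bring the error within a factor $1+\varepsilon$ of the least possible, whatever the function, the space and its dimension. If no nonconstant element of the space takes a value more than $\nu$ times, the programs have size polynomial in $n$, $\nu$ and $\log(1/\varepsilon)$, again independently of the function. For Descartes systems the coefficients may be bounded. For polynomials on a fixed finite union of intervals, an explicit version has programs of size nearly linear in $n$ plus the number of sign changes of the error. In contrast, a deterministic method that sees only function values and one global maximum of each error curve needs $\lfloor n/2\rfloor$ curves to guarantee a factor $1.4$, already for polynomials on an interval. Arithmetic is exact, and the bounds concern iterations and program size, not total running time.

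## 1. Introduction

Let $X$ be a compact interval, let $n\ge2$, and let $\Delta\subset X$ be a compact set with more than $n$ points. Given a bounded function $f$ on $\Delta$ and continuous functions $\varphi_1,\dots,\varphi_n$ on $X$, we wish to minimize

$$e(A)=\sup_{x\in\Delta}|f(x)-F(A,x)|,\qquad F(A,x)=\sum_{p=1}^n a_p\varphi_p(x),$$

over a nonempty set $\Omega=\{A: a_p^-\le a_p\le a_p^+\text{ for }p\in C\}$. Here $C\subset\{1,\dots,n\}$ may be empty and the bounds may be infinite. The minimum is denoted by $e^*$. Our standing assumption is the following.

**(H)** For every $C'\subset C$, the functions $\varphi_p$ with $p\notin C'$, if there are any, satisfy the Haar condition on $X$.

For $C=\emptyset$ this is the usual Haar condition. A Descartes system satisfies (H) for every $C$.

Exchange methods learn about $f$ by searching the error curve for its extrema. We ask how many error curves must be searched when the subproblems are required to be finite and small.

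The Remez algorithm converges geometrically, but the ratio in the classical proof depends on $f$ and on $n$ [4]. Its quadratic convergence is local and needs regularity [18]. Jing and Fam [10] introduced a descent method, for linear and nonlinear families, that solves a linear program on the local maxima of the error within an adjustable box. They proved that its limit points are stationary and that it converges quadratically to a regular interior solution. They also observed that further points may be added to the program. Their analysis gives no global rate, and it leaves open what a good choice of further points could achieve.

Later work on semi-infinite programming gives linear or quadratic rates with constants that depend on the problem [5], [11], [15]. General error bounds for a fixed grid require a number of points that is a power of $1/\varepsilon$ [16]. The best bound known to us that is uniform in $f$ and logarithmic in the accuracy comes from cutting plane methods, which search $O(n\log(n/\varepsilon))$ error curves [12], [17].

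We show that the dependence on $n$ can be removed entirely. We keep the outline of the method of Jing and Fam, but we take the extrema of the error on the cells of a graded mesh, and we replace the box by a bound for the variation of the correction on each cell. For any prescribed $0<\eta\le1/2$ and $0<\varepsilon\le1$, and from any $A_0\in\Omega$, the iterates satisfy

$$e(A_k)-e^*\le\eta^k\,(e(A_0)-e^*)+\tfrac12\varepsilon e^*. \tag{1}$$

Nothing is assumed about the smoothness of $f$ or about the extremal points of the best approximation. Suppose that no nonconstant combination of the $\varphi_p$ takes a value more than $\nu$ times on $X$. (One may take $\nu=n-1$ if the span contains the constants.) Then the size of each program is polynomial in $n$, $\nu$, $1/\eta$ and $\log(1/\varepsilon)$.

The difficulty is that the correction we need may be exponentially larger than $e(A_k)-e^*$. Its variation on a cell can then far exceed the improvement we seek. We prove that this variation is nevertheless small when it is averaged with the weights of any feasible solution of the dual program. Duality then lets us cancel it by a convergent series of further corrections.

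Several ingredients are borrowed. Cellwise enclosures of a semi-infinite constraint appear in [2], [6]. Repeatedly solving a coarse model of the residual problem is the idea of scaling and of iterative refinement [1], [7], [9]. Lemma 2 is a discrete form of the positivity of Bernstein-like bases in Chebyshev spaces [3], [13]. Lemma 4 uses the shallow-cut ellipsoid method [8], and Theorem 4 adapts the adversary argument of [12]. To our knowledge, the averaged estimate and its consequence (1) for programs of this size are new.

Section 2 states the algorithm, and Section 3 proves (1) and the bound on the size. Section 4 treats polynomials and shows that one global maximum per curve is not enough. Section 5 contains examples.

## 2. The Algorithm

Let $U$ be the span of the $\varphi_p$, and let $\|\cdot\|$ be the supremum norm on $\Delta$. We regard each $p\in C$ as an extra point outside $X$, and for $q\in U$ we let $q(p)$ be the coefficient of $\varphi_p$ in $q$. Put $\Gamma=X\cup C$. The standard properties of Haar systems [4], applied to the subsystems in (H), give three facts.

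**(H1)** Interpolation from $U$ at $n$ distinct points of $\Gamma$ is uniquely solvable.

**(H2)** If $T\subset\Gamma$ has $n-1$ points, the nonzero $u_T\in U$ vanishing on $T$ is unique up to a factor. It has no other zero, and it changes sign at each point of $T$ interior to $X$.

**(H3)** Any $n+1$ points of $\Gamma$ carry a nonzero signed measure annihilating $U$, unique up to a factor. All its masses are nonzero, and those in $X$ alternate in sign. We call such a measure a *circuit*.

Fix $\eta$ and $\varepsilon$ as in (1). Let $\Lambda\ge20$ be a constant, to be specified later, and put

$$\alpha=\eta/(12\Lambda).$$

Let $Z\subset X$ be a finite set containing the endpoints of $X$. The components of $X\setminus Z$ are called *gaps*. A *mesh* on $Z$ is a finite cover of $\Delta$ by nonempty *cells* $I=\Delta\cap[y,y']$, where $(y,y')$ contains no point of $Z$, together with a polyhedral seminorm $\omega_I$ on $U$ for each cell. The cell is an *end cell* if $y$ or $y'$ belongs to $Z$, and an *inner cell* otherwise. Let $\omega(q,x)$ be the largest $\omega_I(q)$ over the inner cells containing $x$, or zero if there is none.

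*Definition 1.* A mesh is *fine* if the following hold for all $q\in U$.

**(M1)** For every cell and all $x,x'\in I$, we have $|q(x)-q(x')|\le\omega_I(q)\le\alpha\|q\|$. For an end cell, $\omega_I(q)\le\alpha\varepsilon\|q\|$.

**(M2)** For every circuit $\mu$ on $\Delta\cup C$ with at most one point in each gap,

$$\int\omega(q,x)\,d|\mu|\le\alpha\int|q|\,d|\mu|+\alpha\varepsilon\|q\|\,|\mu|(\Delta).$$

Fineness does not involve $f$. Now let $A\in\Omega$ be the current point, let $E=f-F(A,\cdot)$ be its signed error, and suppose $e=\|E\|>0$. For each pair $i=(I,\sigma)$ of a cell and a sign, put

$$\sigma_i=\sigma,\qquad \omega_i=\omega_I,\qquad h_i=\sup_I\sigma E,\qquad s_i=e-h_i+\varepsilon e.$$

Let $x_i\in I$ be a point where the supremum is attained or, failing that, a limit of a maximizing sequence. These indices are the *cell constraints*. They satisfy $\varepsilon e\le s_i\le3e$.

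Each finite bound on a coefficient $a_p$ gives one more index, with $x_i=p$ and $\omega_i=0$. A lower bound has $\sigma_i=1$ and $s_i=a_p-a_p^-$. An upper bound has $\sigma_i=-1$ and $s_i=a_p^+-a_p$. Define

$$K=\{q\in U:\ \sigma_iq(x_i)\ge-s_i\text{ for all }i\}.$$

If the mesh is fine and $q\in K$, then (M1) gives $\pm q\ge-3e-\alpha\|q\|$ on $\Delta$. Hence

$$\|q\|\le4e\qquad(q\in K). \tag{2}$$

*Definition 2.* A cell constraint $i$ is *movable* if there is a signed measure $\pi_i$ on $Z\cap\Delta$ such that $q(x_i)=\int q\,d\pi_i$ for all $q\in U$, and

$$\int(|q|+\varepsilon e)\,d|\pi_i|\le\Lambda s_i,\qquad \omega_i(q)\le\alpha\Lambda s_i\qquad(q\in K).$$

A fine mesh is *admissible* if, for each gap, all the immovable constraints with $x_i$ in that gap have the same sign $\sigma_i$.

The passage from $A_k$ to $A_{k+1}$ is as follows.

*Step 1.* Form $E=f-F(A_k,\cdot)$. Stop if $\|E\|=0$.

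*Step 2.* Construct an admissible mesh, and find $h_i$ and $x_i$ for its cells.

*Step 3.* With $q=F(D,\cdot)$, minimize $t$ over $(D,t)$ subject to $A_k+D\in\Omega$ and

$$h_i-\sigma_iq(x_i)+\omega_i(q)\le t\quad\text{for every cell constraint }i. \tag{3}$$

Let $(D_k,t_k)$ be a solution.

*Step 4.* Set $A_{k+1}=A_k+D_k$.

Step 3 is a linear program because the seminorms are polyhedral. The pair $(0,e(A_k))$ is feasible, and by (M1) every feasible pair has $\|E-q\|\le t$. Thus a solution exists, and

$$e(A_{k+1})\le t_k\le e(A_k). \tag{4}$$

No line search is needed.

Two constructions for Step 2 are given below. Both use $f$ only through the single error curve $E$. If $E$ is continuous with finitely many local extrema, one search for these extrema serves all cells: each $h_i$ is found by comparing those in the cell with the values at its first and last points.

## 3. The Convergence Theorem

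We first show that an admissible mesh gives the stated rate, and then that a small one can always be found.

**LEMMA 1.** *Let the mesh be admissible. Suppose that $\lambda_i\ge0$ and that $\sum_i\lambda_i\sigma_iu(x_i)=0$ for all $u\in U$. Then*

$$\sum_i\lambda_i\omega_i(q)\le\frac\eta2\sum_i\lambda_is_i\qquad(q\in K).$$

*Proof.* Fix $q\in K$ and put $S=\sum\lambda_is_i$. The numbers $\lambda_i\sigma_iq(x_i)$ have sum zero, and their negative parts have sum at most $S$. Therefore

$$\sum_i\lambda_i|q(x_i)|\le2S.$$

For an end cell, (M1) and (2) give $\omega_i(q)\le4\alpha\varepsilon e\le\alpha\Lambda s_i$. So the constraints that are movable or belong to end cells contribute at most $\alpha\Lambda S$ to $\sum\lambda_i\omega_i(q)$.

Consider the measure with masses $\lambda_i\sigma_i$ at the points $x_i$. Replace the mass of each movable constraint by $\lambda_i\sigma_i\pi_i$. The resulting measure $\mu$ annihilates $U$, and

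$$\int|q|\,d|\mu|+\varepsilon e\,|\mu|(\Delta)\le(2+1+\Lambda)S. \tag{5}$$

Inside a gap, $\mu$ consists of the masses of the immovable constraints, and these have one sign. Hence the immovable constraints of inner cells contribute at most $\int\omega(q,x)\,d|\mu|$.

Every vector in a subspace of a finite-dimensional coordinate space is a sum of vectors of minimal support in the subspace, each agreeing with it in sign on its own support [14]. Thus $\mu=\sum_l\mu_l$, where the $\mu_l$ are circuits and $|\mu|=\sum_l|\mu_l|$. If $\mu_l$ had two points in one gap, it would have two consecutive points there, and their signs would be opposite by (H3). So (M2) applies to every $\mu_l$. Summing and using (2) and (5), we obtain

$$\int\omega(q,x)\,d|\mu|\le\alpha\int|q|\,d|\mu|+4\alpha\varepsilon e\,|\mu|(\Delta)\le4\alpha(3+\Lambda)S.$$

The total is at most $\alpha(5\Lambda+12)S\le6\alpha\Lambda S=\eta S/2$. $\square$

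**THEOREM 1.** *If the mesh in Step 2 is admissible, then*

$$t_k-e^*\le\frac\eta2\big(e(A_k)-e^*+\varepsilon e(A_k)\big). \tag{6}$$

*If this is so at every iteration, then (1) holds.*

*Proof.* Write $e=e(A_k)$, $\xi=\eta/2$ and $\tau=e-e^*+\varepsilon e$. Put $\tau_i=\tau$ for a cell constraint and $\tau_i=0$ for a coefficient bound. Let $A^*$ be a best approximation, and let $q_0=F(A^*-A_k,\cdot)$. Since $h_i-\sigma_iq_0(x_i)\le e^*$ for each cell constraint and $A^*\in\Omega$,

$$\sigma_iq_0(x_i)\ge\tau_i-s_i\quad\text{for all }i. \tag{7}$$

In particular $q_0\in K$.

Suppose that $q_j\in\xi^jK$ has been found. We claim that there is a $q_{j+1}\in U$ with

$$\sigma_iq_{j+1}(x_i)\ge\omega_i(q_j)-\xi^{j+1}s_i\quad\text{for all }i. \tag{8}$$

By Farkas' lemma, it suffices that $\sum_i\lambda_i(\omega_i(q_j)-\xi^{j+1}s_i)\le0$ for every $\lambda$ as in Lemma 1. This is that lemma applied to $\xi^{-j}q_j$. Also (8) shows that $q_{j+1}\in\xi^{j+1}K$, so the construction continues.

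By (2), the series $q=(1-\xi)\sum_{j\ge0}q_j$ converges. Add (7) and all the inequalities (8), multiply by $1-\xi$, and use the triangle inequality for $\omega_i$. This gives

$$\sigma_iq(x_i)\ge\omega_i(q)+(1-\xi)\tau_i-s_i.$$

For the coefficient bounds this says that the step stays in $\Omega$. For a cell constraint it says that

$$h_i-\sigma_iq(x_i)+\omega_i(q)\le e+\varepsilon e-(1-\xi)\tau=e^*+\xi\tau.$$

Hence $t_k\le e^*+\xi\tau$, which is (6).

Since $\varepsilon\le1$, (4) and (6) imply

$$e(A_{k+1})-e^*\le\eta\,(e(A_k)-e^*)+\tfrac12\eta\varepsilon e^*. \tag{9}$$

Now (1) follows by induction, because $\eta\le1/2$. $\square$

We turn to the construction of meshes. For any positive continuous $w$ on $\Delta$, there are points $z_1,\dots,z_n\in\Delta$ whose Lagrange functions $\ell_m\in U$ satisfy

$$|\ell_m(x)|\,w(z_m)\le2w(x)\qquad(x\in\Delta). \tag{10}$$

Indeed, replacing $z_m$ by a point $x$ that violates (10) more than doubles the bounded positive quantity $|\det(\varphi_p(z_m)/w(z_m))|$. Let $Z_0$ be such a set for $w=1$, and put $|q|_0=\max_{Z_0}|q|$. Then

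$$|q|_0\le\|q\|\le2n|q|_0. \tag{11}$$

Consider a gap $J=(c,d)$ and an interval $[c',d']\subset J$, which we call its *core*. Choose distinct points $y_1,\dots,y_{n-1}$ in $(c,c')$ and $y'_1,\dots,y'_{n-1}$ in $(d',d)$. Whenever $T$ misses the core, we take $u_T$ positive on the core. For $0\le j\le n-1$, let $B_j=u_T$ with

$$T=\{y_1,\dots,y_j,\ y'_1,\dots,y'_{n-1-j}\}.$$

**LEMMA 2.** *If $T\subset\Gamma\setminus J$ has $n-1$ points, then $u_T$ is a nonnegative combination of $B_0,\dots,B_{n-1}$.*

*Proof.* We prove this for all sets $T$ of $n-1$ points with $T\cap J=\{y_1,\dots,y_j,y'_1,\dots,y'_l\}$, where $j,l\ge0$. We use induction on the number of points of $T$ outside $J$. If there is none, $u_T$ is a positive multiple of $B_j$.

Otherwise remove one such point from $T$, leaving a set $T'$. Put $y=y_{j+1}$, $y'=y'_{l+1}$, $v=u_{T'\cup\{y\}}$ and $v'=u_{T'\cup\{y'\}}$. By (H1) and (H2), the functions $v$ and $v'$ span the two-dimensional space of functions vanishing on $T'$. Hence

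$$u_T=\frac{u_T(y')}{v(y')}\,v+\frac{u_T(y)}{v'(y)}\,v'.$$

Between $y$ and the core, $u_T$ and $v'$ have the same zeros, namely those in $T'$. Both are positive on the core, so by (H2) they have the same sign at $y$. The second coefficient is therefore positive, and so is the first by symmetry. The induction hypothesis applies to $v$ and $v'$. $\square$

**LEMMA 3.** *Every $Z\supset Z_0$ has a fine mesh with the following further property. If $z_1,\dots,z_n$ are distinct points of $Z$ with Lagrange functions $\ell_m$, then for every cell $I$,*

$$\omega_I(q)\le\alpha\sum_m|\ell_m(x)|\,|q(z_m)|+\alpha\varepsilon\|q\|\qquad(x\in I,\ q\in U). \tag{12}$$

*If $\nu<\infty$, the mesh has $O(n^2\nu\alpha^{-1}\log(n/(\alpha\varepsilon)))$ cells for each gap.*

*Proof.* Let $\ell^0_m$ be the Lagrange functions of $Z_0$, and let $J=(c,d)$ be a gap. Choose the core so large that $\sum_m|\ell_m^0(x)-\ell_m^0(x')|\le\alpha\varepsilon$ whenever $x,x'$ both lie in $[c,c']$ or both lie in $[d',d]$. These two intervals give the end cells, with $\omega_I(q)=\alpha\varepsilon|q|_0$. They satisfy (M1) and (12).

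Each $\ell^0_m$ has $n-1$ zeros outside $J$. By Lemma 2 the $B_j$ therefore span $U$, and so they form a basis. Write $q=\sum_j\beta_j(q)B_j$, and rescale the $B_j$ by positive factors so that $\sum_m|\beta_j(\ell_m^0)|=1$. Then $|\beta_j(q)|\le|q|_0$. For $x$ in the core define the seminorm

$$M_x(q)=\sum_jB_j(x)\,|\beta_j(q)|.$$

Lemma 2 shows that $M_x(u)=|u(x)|$ whenever $u$ has $n-1$ zeros in $\Gamma\setminus J$. Consequently, for any $n$ distinct points $z_m\in\Gamma\setminus J$ with Lagrange functions $\ell_m$,

$$M_x(q)\le\sum_m|\ell_m(x)|\,|q(z_m)|. \tag{13}$$

If $x$ also lies in $\Delta$, then

$$\sum_jB_j(x)=\sum_mM_x(\ell_m^0)=\sum_m|\ell_m^0(x)|\le2n. \tag{14}$$

Put $\theta=\alpha/(4n)$ and $\delta=\alpha\varepsilon/(2n)$. Let $R$ be the least integer with $\delta(1+\theta)^R>2n$. If $\nu<\infty$, cut the core at every point where a nonconstant $B_j$ takes one of the values $\delta(1+\theta)^l$, $0\le l\le R$. There are at most $n\nu(R+1)$ cuts, which gives the stated count. The pieces that meet $\Delta$ give the inner cells. On such a piece, by (14), each $B_j$ stays between two consecutive members of the list $0,\delta,\dots,\delta(1+\theta)^R$. Its oscillation $o_j$ on the cell $I$ thus satisfies

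$$o_j\le\theta B_j(x)+\delta\qquad(x\in I).$$

If $\nu=\infty$, we obtain the same inequality with finitely many cuts by uniform continuity.

Define $\omega_I(q)=\sum_jo_j|\beta_j(q)|$. This bounds the oscillation of $q$ on $I$, and

$$\omega_I(q)\le\theta M_x(q)+\tfrac12\alpha\varepsilon\|q\|\qquad(x\in I). \tag{15}$$

Now (M1) follows from (14), and (12) follows from (13).

To check (M2), let $x$ be a point of the circuit $\mu$ that lies in an inner cell of $J$. The other $n$ points $z_m$ of $\mu$ lie outside $J$. Since $\mu$ annihilates their Lagrange functions, $|\mu(\{x\})|\,|\ell_m(x)|=|\mu(\{z_m\})|$. By (13),

$$|\mu(\{x\})|\,M_x(q)\le\int|q|\,d|\mu|.$$

There are at most $n+1$ such points $x$, and $(n+1)\theta\le\alpha$. So (15) gives (M2). $\square$

It remains to choose $Z$. We use the following fact about shallow cuts [8, Section 3.3]. Let an ellipsoid in $\mathbb R^n$ have center $\bar q$, and let $\rho>0$ be the maximum on it of $\psi(q-\bar q)$, where $\psi$ is linear. Then the part on which $\psi(q-\bar q)\ge-\rho/(2n)$ lies in an explicitly given ellipsoid whose volume is at most $\exp(-c_0/n)$ times the original volume. Here $c_0>0$ is an absolute constant.

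**LEMMA 4.** *Let $\Lambda=20n^2$. An admissible mesh can be found by applying Lemma 3 to $O(n^2\log(n/\varepsilon))$ successive sets $Z$, each with $O(n^2\log(n/\varepsilon))$ points. The only information used about $f$ consists of $e$ and the $h_i$ and $x_i$ of the current error on the cells of these meshes.*

*Proof.* We maintain an ellipsoid $\mathcal E\subset U$ and a finite set $Y\subset\Delta$. Initially $Y$ is empty and

$$\mathcal E=\Big\{q:\sum_{z\in Z_0}q(z)^2\le16ne^2\Big\}.$$

Let $\bar q$ be the center of the current ellipsoid, and put

$$\rho(x)=\max_{q\in\mathcal E}(q-\bar q)(x),\qquad w=\rho+\varepsilon e.$$

Choose $z_1,\dots,z_n$ satisfying (10) for this $w$. Let $Z$ consist of these points, the endpoints of $X$, the sets $Z_0$ and $Y$, and the zeros of $\bar q$ in $X$ if $\bar q\ne0$. Form the mesh of Lemma 3. Suppose that some cell constraint has

$$\sigma_i\bar q(x_i)+2s_i\le\rho(x_i)/(2n). \tag{16}$$

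Then the inequality $\sigma_iq(x_i)\ge-2s_i$ implies $\sigma_i(q-\bar q)(x_i)\ge-\rho(x_i)/(2n)$. We replace $\mathcal E$ by the smaller ellipsoid given by this shallow cut, add $x_i$ to $Y$, and repeat. If no cell constraint satisfies (16), we stop.

At every stage, $\mathcal E$ contains each $q$ with $\|q\|\le4e$ that satisfies all the inequalities $\sigma_iq(x_i)\ge-2s_i$ used so far. In particular it contains the ball $\|q\|\le\varepsilon e$. By (11), this ball contains the initial ellipsoid scaled by $\varepsilon/(8n^{3/2})$. Comparing volumes shows that we stop after $O(n^2\log(n/\varepsilon))$ cuts. This also bounds the size of $Z$.

Let $K$ refer to the final mesh. We claim that $K\subset\mathcal E$. Consider an inequality $\sigma q(y)\ge-2s$ used earlier. There is a sequence in $\Delta$ tending to $y$ along which $e-\sigma E+\varepsilon e$ tends to $s$. Some cell $I$ of the final mesh contains a subsequence, and hence contains $y$. It is an end cell because $y\in Z$. For $i=(I,\sigma)$ we have $s_i\le s$. So, for $q\in K$,

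$$\sigma q(y)\ge-s_i-\omega_I(q)\ge-s-4\alpha\varepsilon e\ge-2s.$$

Together with (2), this proves the claim. Since $0\in\mathcal E$, it follows that $|q|\le2\rho$ on $\Delta$ for all $q\in K$.

Suppose that a cell constraint of the final mesh has $s_i\ge\rho(x_i)/(4n)$. Then $w(x_i)\le(4n+1)s_i$. Let $\pi_i$ have mass $\ell_m(x_i)$ at $z_m$. By (10), for $q\in K$,

$$\int(|q|+\varepsilon e)\,d|\pi_i|\le2\sum_m|\ell_m(x_i)|\,w(z_m)\le4n\,w(x_i)\le18n^2s_i.$$

By (12) and (2), $\omega_i(q)\le\alpha(18n^2+4)s_i$. Thus the constraint is movable.

An immovable constraint therefore has $s_i<\rho(x_i)/(4n)$. Since (16) fails, $\sigma_i\bar q(x_i)>0$. In particular $\bar q\ne0$, and $\bar q$ has constant sign on each gap. The mesh is admissible. $\square$

**THEOREM 2.** *Assume (H), let $f$ be bounded, and carry out Step 2 by Lemma 4. Then, for every $A_0\in\Omega$, the sequence $e(A_k)$ is nonincreasing and satisfies (1).*

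*If $\nu<\infty$ and $L=\log(n/(\eta\varepsilon))$, each linear program has $O(n^6\nu L^2/\eta)$ variables and constraints. Each iteration uses only the extreme values of its own error curve, and their locations, on $O(n^8\nu L^3/\eta)$ intervals. The implied constants are absolute.*

*Proof.* The first assertion follows from (4), Theorem 1 and Lemma 4. Since $\alpha=\eta/(240n^2)$, Lemma 3 gives $O(n^4\nu L/\eta)$ cells for each of $O(n^2L)$ gaps. There are $O(n^2L)$ trial meshes. To write (3) in linear form, we need one variable for $|q|_0$ and, for each gap, $n$ variables for the numbers $|\beta_j(q)|$. $\square$

**COROLLARY 1.** *Under the assumptions of Theorem 2 the following hold.*

(a) *If $\varepsilon=\eta^k$ is used in the step from $A_k$ to $A_{k+1}$, then $e(A_k)-e^*\le\eta^ke(A_0)$ for all $k$.*

(b) *Let $A_0$ minimize the maximum error on $Z_0$ over $\Omega$. Keep $\varepsilon$ fixed, and take $\eta=1/(4n)$ in the first iteration and $\eta=1/2$ afterwards. Then*

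$$e(A_k)\le(1+\varepsilon)e^*\quad\text{for all }k\ge\log_2(8/\varepsilon).$$

*Proof.* Part (a) follows from (4) and (6) by induction. In (b), $|F(A_0-A^*,\cdot)|_0\le2e^*$, so (11) gives $e(A_0)-e^*\le4ne^*$. By (9), $e(A_1)-e^*\le2e^*$. Starting (1) from $A_1$, we get $e(A_k)-e^*\le(4\cdot2^{-k}+\varepsilon/2)e^*$. $\square$

## 4. Discussion

For polynomials the mesh can be written down directly. It is graded geometrically towards the Chebyshev points and the sign changes of the error. We say that a finite set *separates* $E$ if it meets every interval containing both a point where $E>e/2$ and a point where $E<-e/2$. If $f$ is continuous, such a set exists, because these two sets of points are at positive distance.

**THEOREM 3.** *Let $U$ consist of the polynomials of degree less than $n$, and let $C=\emptyset$. Let $\Delta$ be a union of $r$ disjoint closed intervals with convex hull $X$, each of length at least $|X|/\kappa$. Suppose that $N$ given points separate $E$. Then there is an explicit admissible mesh, with $\Lambda=20$, for which the linear program has*

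$$O\Big(\frac{rn+N}{\eta}\,\log^3\frac{\kappa n}{\eta\varepsilon}\Big)$$

*variables and constraints.*

*Proof.* Let $Z_0$ now consist of the affine images, in each of the $r$ intervals, of the points $\cos(j\pi/(8n))$, $0\le j\le8n$. Bernstein's inequality for trigonometric polynomials gives $\|q\|\le2|q|_0$. Let $G$ denote a closed interval between consecutive points of $Z_0$ within $\Delta$. We first show that, for complex $z$,

$$|q(z)|\le3\|q\|\quad\text{if }\operatorname{dist}(z,G)\le|G|. \tag{17}$$

We may suppose that the component containing $G$ is $[-1,1]$. For $x\in G$,

$$|G|\le\frac{\pi}{8n}\Big(\sqrt{1-x^2}+\frac\pi{8n}\Big)\le\max\Big(\frac{\sqrt{1-x^2}}n,\frac1{2n^2}\Big).$$

Let $z=x+t$ with $|t|\le|G|$, and define $\psi\ge0$ by $2\cosh\psi=|z-1|+|z+1|$. The triangle inequality, and the inequality $|v+t|\le v+\operatorname{Re}t+|t|^2/(2v)$ for $v>0$, give

$$\psi^2\le2\cosh\psi-2\le\min\Big(2|t|,\frac{|t|^2}{1-x^2}\Big)\le\frac1{n^2}.$$

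Bernstein's bound $|q(z)|\le\exp(n\psi)\|q\|$ now proves (17).

*The mesh.* Let $Z$ be the union of $Z_0$ and the separating points. Put

$$\delta=\frac{\alpha\varepsilon}{12},\qquad H_0=\delta\min_G|G|,\qquad \mathcal L=\log\Big(1+\frac{|X|}{H_0}\Big),\qquad\theta=\frac{\alpha}{72\mathcal L}.$$

Then $\log((n+1)/\varepsilon)\le\mathcal L=O(\log(\kappa n/(\eta\varepsilon)))$. Each gap $J$ that meets $\Delta$ lies in some $G$. Bisect $J$, and cut each half at the distances $\delta|G|(1+\theta)^l$, $l=0,1,\dots$, from its endpoint in $Z$, as far as these fit. An end cell has length at most $\delta|G|$. An inner cell satisfies

$$|I|\le\theta\operatorname{dist}(I,Z),\qquad\operatorname{dist}(I,Z)\ge H_0.$$

For $I=[y,y+h]$ and $m=\lceil\log_2(1/\delta)\rceil$, define

$$V_I(q)=\sum_{j=1}^m\frac{|q^{(j)}(y)|}{j!}h^j,\qquad\omega_I(q)=V_I(q)+\tfrac12\alpha\varepsilon|q|_0.$$

There are $O((rn+N)\mathcal L^2/\eta)$ cells, and each needs $O(\mathcal L)$ auxiliary variables and constraints. This gives the stated size.

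*Condition (M1).* By (17) and Cauchy's estimate, $|q^{(j)}(y)|/j!\le3\|q\|\,|G|^{-j}$. Since $h\le|G|/2$, the terms omitted from $V_I$ have sum at most $3\delta\|q\|\le\frac12\alpha\varepsilon|q|_0$. So $\omega_I$ bounds the oscillation on $I$. Moreover $V_I(q)\le6h\|q\|/|G|$. This is at most $\frac12\alpha\|q\|$ for every cell, and at most $\frac12\alpha\varepsilon\|q\|$ for an end cell.

*Condition (M2).* Let the circuit have masses $\mu_j$ at $\zeta_0,\dots,\zeta_n$, normalized by $\sum|\mu_j|=1$. With $W(z)=\prod(z-\zeta_j)$, we have $\mu_j=c/W'(\zeta_j)$ for a constant $c\ne0$. Suppose that $\zeta_l$ lies in an inner cell $I$, and put $H_l'=\operatorname{dist}(\zeta_l,Z)$. All the other points are at distance at least $H_l'$ from $\zeta_l$. Hence

$$g(t)=\frac{ct}{\mu_lW(\zeta_l+t)}$$

is analytic and has no zeros for $|t|<H_l'$, and $g(0)=1$. The partial fraction expansion of $q/W$ gives

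$$\mu_l\,g(t)\,q(\zeta_l+t)=\mu_lq(\zeta_l)+\sum_{j\ne l}\mu_jq(\zeta_j)\frac{t}{\zeta_l+t-\zeta_j}. \tag{18}$$

Taking $q=1$ shows that $|g(t)|\le1/|\mu_l|$ for $|t|\le H_l'/2$.

Assume first that $|\mu_l|\ge\exp(-\mathcal L)$. The Borel–Carathéodory inequality gives

$$|\log g(t)|\le\frac{2|t|\mathcal L}{H_l'/2-|t|}\le24\theta\mathcal L\le\frac12\qquad(|t|\le3\theta H_l').$$

On this disk, therefore, $|1/g-1|\le48\theta\mathcal L$ and $|1/g|\le2$. The disk $|z-\zeta_l|\le3\theta H_l'$ contains the circle $|z-y|=2h$. By Cauchy's estimate on that circle, $V_I(q)$ is at most the maximum of $|q-q(\zeta_l)|$ on the disk. Thus (18) yields

$$|\mu_l|V_I(q)\le48\theta\mathcal L\,|\mu_lq(\zeta_l)|+8\theta\sum_{j\ne l}|\mu_jq(\zeta_j)|\frac{H_l'}{|\zeta_l-\zeta_j|}. \tag{19}$$

The intervals $(\zeta_l-H_l',\zeta_l+H_l')$ lie in different gaps. For $x$ in such an interval and $j\ne l$, we have $|x-\zeta_j|+H_0\le3|\zeta_l-\zeta_j|$. For fixed $j$, summing over the points $\zeta_l$ in inner cells therefore gives

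$$\sum_{l\ne j}\frac{H_l'}{|\zeta_l-\zeta_j|}\le\frac32\int_X\frac{dx}{|x-\zeta_j|+H_0}\le3\mathcal L.$$

So the right sides of (19) have sum at most $72\theta\mathcal L\int|q|\,d|\mu|=\alpha\int|q|\,d|\mu|$.

The points with $|\mu_l|<\exp(-\mathcal L)$ have total mass at most $\varepsilon$, so their terms $|\mu_l|V_I(q)$ have sum at most $\frac12\alpha\varepsilon\|q\|$. The second term of $\omega_I$ contributes at most another $\frac12\alpha\varepsilon\|q\|$. This proves (M2).

*Admissibility.* Since $\|q\|\le2|q|_0$, the Hahn–Banach theorem represents evaluation at $x_i$ by a measure $\pi_i$ on $Z_0$ of total variation at most 2. If $s_i\ge e/2$, then for $q\in K$,

$$\int(|q|+\varepsilon e)\,d|\pi_i|\le10e\le20s_i,\qquad\omega_i(q)\le4\alpha e\le8\alpha s_i.$$

Such a constraint is movable. An immovable constraint thus has $h_i>e/2$. If $x_i$ lies in a gap, that gap contains a point where $\sigma_iE>e/2$. By separation, this can happen for only one sign. $\square$

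With this $Z_0$, the best discrete approximation satisfies $e(A_0)\le5e^*$. Hence the conclusion of Corollary 1(b) holds with $\eta=1/2$ throughout, provided that each error curve has a finite separating set.

The algorithm uses many extrema of each error curve. The next result shows that a single global maximum cannot replace them, however many function values are also used.

**THEOREM 4.** *Consider a deterministic method for approximation on $[-1,1]$ by polynomials of degree less than $n$. It may request finitely many values of $f$. It may also submit polynomials $P$ of degree less than $n$, receiving for each one point where $|f-P|$ is largest. Suppose that its output has error at most $1.4\,e^*$ for every continuous piecewise linear $f$ and all correct answers. Then in some case it submits at least $\lfloor n/2\rfloor$ polynomials.*

*Proof.* Put $m=\lfloor n/2\rfloor$ and $\gamma=1/(10m)$. Around the zeros of the Chebyshev polynomial of degree $m$, choose disjoint closed intervals $G_1,\dots,G_m$. Make them so short that every polynomial of degree less than $n$ and norm at most $1/2$ varies by at most $1/10$ on each.

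Suppose that the method always submits fewer than $m$ polynomials, and count its output as one more submission. We start with $f=0$ and answer every request from the current $f$, but we modify $f$ just before answering the $k$th submission $P_k$. Let $M_k$ be the maximum of $|P_k|$ on the intervals $G_j$ not yet used. In the interior of one of them, choose a point $x$ that has not been requested or returned and has $|P_k(x)|>M_k-\gamma$. Add to $f$ a triangular spike at $x$ of height $1+(m-k)\gamma$, with sign opposite to that of $P_k(x)$ (either sign if $P_k(x)=0$). Its support is to lie in $G_j$ and avoid all points requested or returned so far. This interval is now used.

The error of $P_k$ at $x$ exceeds $1+(m-k-1)\gamma+M_k$. This number bounds the error of $P_k$ on every later spike. Hence all the answers are correct for the final $f$, and the output has error at least 1.

Now take the Hermite–Fejér interpolant at the $m$ Chebyshev zeros, with the values $\pm1/2$ according to the signs of the spikes and the value 0 at the unused zeros. Its degree is at most $2m-1<n$. Its norm is at most $1/2$, because this interpolation operator is positive and reproduces constants [4]. Its error is at most $0.7$ on the used intervals and at most $0.5$ elsewhere. Thus $1.4\,e^*<1$, a contradiction. $\square$

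We close this section with three remarks.

First, (6) supplies a stopping test, since it gives the lower bound

$$e^*\ge\frac{2t_k-\eta(1+\varepsilon)e(A_k)}{2-\eta}.$$

Also, other feasible steps, such as Remez exchanges, may be inserted between the iterations. The estimate (1) survives if they are accepted only when they do not increase the error.

Second, suppose that $F$ is nonlinear and that its tangent space at $A_k$ is a Haar space on $X$. We may apply one iteration to the approximation of $E$ from that space, starting at zero. Let $\bar e$ be the minimum error of this continuous linearized problem. By (6), one finite program gives a direction that lowers the linearized error, on all of $\Delta$, by at least

$$(1-\eta/2)(e(A_k)-\bar e)-\eta\varepsilon e(A_k)/2.$$

We do not prove a global rate for nonlinear families.

Third, the construction in Lemmas 3 and 4 requires zeros, level sets and maxima of functions built from $U$. These computations do not consult $f$, and we have not estimated their cost. The constants above are large, and we make no claim about speed in practice.

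## 5. Examples

The following examples illustrate the scope of the theorems. They are not numerical experiments.

*Example 1.* Let $f(x)=\cos n\pi x$ on $[0,1]$, and let $U$ consist of the polynomials of degree less than $n$. By alternation, the best approximation is zero. The circuit on the extremal points $j/n$ has masses $(-1)^j2^{-n}\binom nj$. The polynomial with $(-1)^jq(j/n)=-1$ for $1\le j\le n$ therefore has $q(0)=2^n-1$, while

$$\|f-tq\|=1+t+o(t)\qquad(t\to0^+).$$

So the distance to the solution can be exponentially larger than the excess error. Nevertheless, Rolle's theorem shows that every error curve has at most $2n+1$ zeros. Theorem 3 thus gives (1), with $\eta=1/2$, by programs of size $O(n\log^3(n/\varepsilon))$.

*Example 2.* The substitution $x=\cos\vartheta$ turns the design of an odd-length symmetric nonrecursive filter, with equal weights on its bands, into polynomial approximation on $r$ intervals. If the desired response is constant on each band, then $O(rn)$ points separate any error curve. Relative accuracy $\varepsilon$ is reached in $\lceil\log_2(8/\varepsilon)\rceil$ iterations for every filter length, with programs of size $O(rn\log^3(\kappa n/\varepsilon))$.

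*Example 3.* Let $\varphi_p(x)=\exp(\gamma_px)$ with distinct real exponents. Every subfamily is a Haar system, so any of the coefficients may be bounded or required to be nonnegative. Adjoining the constant function shows that $\nu\le n$. The bounds of Theorem 2 are thus independent of the exponents, however close together or large they are. The same holds for powers $x^{\gamma_p}$ on an interval in $(0,\infty)$.
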